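# Finite feasibility of a non-coercive penalty algorithm and two-sided calmness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothed penalty algorithm of Gonzaga and Castillo is known to produce only finitely many infeasible iterates under the Mangasarian–Fromovitz condition. We replace this condition by $v(-t)-v(t)=O(t)$, where $v(t)$ is the optimal value when all right-hand sides are set to $t$. For a feasible problem whose $\ell_1$ penalized function is bounded below for some weight, the new condition is sufficient, provided the subproblems are solved globally up to a stated tolerance. No differentiability, convexity or compactness is needed.

We also prove a converse. Suppose in addition that the data are continuously differentiable, that the nearly optimal feasible points form a bounded set, and that no active constraint has zero gradient at a solution. If the condition fails, then exact minimization produces infinitely many infeasible iterates for almost every scaling of the constraints. If the derivatives of the data and of the penalty are Hölder continuous, $v$ determines the number of infeasible iterates among the first $k$ up to $O(\log k)$, again for almost every scaling. For locally Lipschitz problems, under analogous hypotheses, the converse holds for some scaling.

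## 1 Introduction

Our subject is the problem

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to } f_i(x)\le 0,\quad i=1,\dots,m,\quad x\in\mathbb R^n,$$

with real-valued functions $f_0,\dots,f_m$. The $\ell_1$ penalty method of Zangwill [19] minimizes $f_0+\beta\sum_i f_i^+$, where $t^+=\max\{0,t\}$. When this penalty is exact, a finite weight $\beta$ yields feasible points, at the cost of non-smoothness. Gonzaga and Castillo [11] take a smooth approximation $\theta$ of $t^+$ and minimize

$$f_{\beta,r}(x)=f_0(x)+\beta r\sum_{i=1}^m\theta\Big(\frac{f_i(x)}{r}\Big).\tag{1}$$

Their algorithm halves $r$ at every iteration and doubles $\beta$ after every infeasible iterate.

Their main result [11, Theorem 3.5] concerns continuously differentiable problems for which a relaxation of the feasible set is bounded and one of the functions (1) has a minimizer. It states that if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every optimal solution, then only finitely many iterates are infeasible. We call this conclusion *finite feasibility*.

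We ask which problems have this property. Exactness of the $\ell_1$ penalty is not enough. The smoothed penalty rewards negative constraint values, and if there is no cheap way of making all of them negative, it may improve one constraint by violating another. The relevant object is the value function

$$v(t)=\inf\{f_0(x)\mid f_i(x)\le t,\ i=1,\dots,m\},\qquad t\in\mathbb R,$$

and the relevant condition is *two-sided calmness*:

$$(C)\qquad \limsup_{t\downarrow 0}\frac{v(-t)-v(t)}{t}<\infty .$$

Assume that $(P)$ is feasible and that the $\ell_1$ penalized function is bounded below for some weight. We prove the following.

1. Condition (C) implies finite feasibility for arbitrary functions $f_i$, even if the global minimizations are inexact (Theorem 3.4). This contains the theorem of [11], and it covers problems in which MFCQ fails at every solution.

2. Suppose that the data are $C^1$, that the nearly optimal feasible points form a bounded set, and that no active constraint has zero gradient at a solution. If (C) fails, then for almost every $w>0$ the exact algorithm applied to the constraints $w_if_i\le0$ produces infinitely many infeasible iterates (Theorem 4.2). In this class, (C) is therefore necessary and sufficient, up to a null set of scalings.

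3. In the same class, suppose that the gradients are locally Hölder and $\theta'$ is Hölder. For almost every scaling, the number of infeasible iterates among the first $k$ of the exact algorithm equals an explicit expression in $v$, up to $O(\log k)$ (Theorem 4.3). For polynomial problems of this class that violate (C), the infeasible iterates have a positive rational limiting frequency.

4. For locally Lipschitz data, with the analogous boundedness and nondegeneracy hypotheses, failure of (C) destroys finite feasibility for some scaling (Theorem 5.1).

Examples show that the nondegeneracy hypothesis, the null set and differentiability cannot be removed from the second result.

**Comparison with other works.** Penalties of the form (1) are analysed for convex problems by Auslender, Cominetti and Haddou [2], and the use of two parameters goes back to Xavier [18]. Liu, Wang and Zhao [13] obtain finite feasibility for stationary points of the subproblems under a generalized MFCQ. Related methods are studied by Wang, Zhao, Zhou and Lian [17], who analyse convergence through the perturbation function, by Auslender [1] for conic constraints, and by Birgin et al. [4] on manifolds under an extended MFCQ. Like [11], we work with global minimizers. An example in Sect. 4 shows that our results do not extend to arbitrary stationary points.

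For a convex objective and linear constraints with an interior point, Tatarenko and Nedić [16] prove that the minimizers of a Huber-type penalty are feasible for suitable parameters. They compare a minimizer with a point of a tightened feasible set, and we use the same device in Lemma 3.2. Li, Grigas and Atamtürk [12] bound the objective error and the constraint violation of the softplus penalty for convex problems under Slater's condition.

The finite feasibility theorems known to us all assume a condition of Mangasarian–Fromovitz or Slater type. We know of no earlier converse, and of no earlier count of the infeasible iterates when finite feasibility fails.

The half of (C) that concerns $v(t)$ for $t>0$ is a form of Clarke's calmness [6], whose equivalence with exact penalization is classical [5, 8]. Our converse rests on an estimate proved by varying one weight at a time. This idea is borrowed from the isolation lemma [14] and from the gap estimates of Beier and Vöcking [3] in discrete optimization.

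Sect. 2 contains the hypotheses and the properties of $v$. Sect. 3 presents the algorithm and proves sufficiency. Sect. 4 proves the converse and the count, and gives examples. Sect. 5 treats non-smooth and convex problems.

## 2 Problem and penalty approach

Put $g(x)=\max_{1\le i\le m}f_i(x)$ and $\Omega_t=\{x\mid g(x)\le t\}$. Thus $\Omega=\Omega_0$ is the feasible set, and $v(t)=\inf_{\Omega_t}f_0$, with $\inf\emptyset=+\infty$. Let $I(x)=\{i\ge1\mid f_i(x)=0\}$. MFCQ at $x$ asks for a vector $h$ with $\nabla f_i(x)^Th<0$ for all $i\in I(x)$.

We use three hypotheses. The last two are needed only for the converse results.

**(H1)** $\Omega\neq\emptyset$, and $f_0+b\,g^+\ge -b_0$ on $\mathbb R^n$ for some $b,b_0\ge0$.

**(H2)** The functions $f_i$ are continuous, and $S_\rho=\{x\in\Omega\mid f_0(x)\le v(0)+\rho\}$ is bounded for some $\rho>0$.

**(H3)** The functions $f_i$ are locally Lipschitz. For every optimal solution $x^*$ and every $i\in I(x^*)$ there is a vector $d$, which may depend on $i$, such that $f_i^\circ(x^*;d)<0$.

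Here $f^\circ(x;d)=\limsup_{y\to x,\,s\downarrow0}\,(f(y+sd)-f(y))/s$ is Clarke's directional derivative [7]. For $C^1$ data, (H3) says only that $\nabla f_i(x^*)\ne0$ for $i\in I(x^*)$.

**Smoothed penalty functions.** We keep the class of [11]. The function $\theta:\mathbb R\to\mathbb R_+$ is convex and differentiable, and

$$\sigma:=\theta'(0)>0,\qquad \lim_{t\to-\infty}\theta(t)=0,\qquad\lim_{t\to+\infty}\theta(t)/t=1 .$$

It follows that $\theta(0)>0$ and $0\le\theta'\le1$, and that

$$\theta(0)+\sigma t\le\theta(t)\le\theta(0)+t^+ .\tag{2}$$

The derivative $\theta'$ is continuous, monotone and bounded, hence uniformly continuous. For the usual choices $\log(1+e^t)$ and $(t+\sqrt{t^2+4})/2$ it is Lipschitz.

The assumptions of [11, Theorem 3.5] imply all three hypotheses. Indeed, if some $f_{\beta,r}$ has a minimizer, then (2) gives the bound in (H1). Boundedness of $\Omega$ gives (H2), and MFCQ gives (H3).

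**The value function.** Assume (H1). Then $v$ is non-increasing, and it is finite on $[0,\infty)$. Define, for $t,r>0$,

$$\omega(t)=\min\{1,\ v(-t)-v(t)\},\qquad M(r)=\max\Big\{1,\ \sup_{t\ge r}\frac{\omega(t)}{t}\Big\}.\tag{3}$$

The function $\omega$ is non-decreasing with values in $[0,1]$. The function $M$ is finite and non-increasing, and (C) holds if and only if $M$ is bounded.

Condition (C) is the conjunction of two estimates as $t\downarrow0$:

$$(C^+)\quad v(0)-v(t)=O(t),\qquad\qquad (C^-)\quad v(-t)-v(0)=O(t).$$

Under (H1), the first says that $\inf(f_0+\beta\sum_if_i^+)=v(0)$ for some $\beta$.

**Scalings.** For $w\in(0,\infty)^m$, let $(P_w)$ be the problem with objective $f_0$ and constraints $w_if_i\le0$. It has the same feasible set and solutions as $(P)$, and it inherits each of (H1)–(H3). A superscript $w$ marks the objects attached to $(P_w)$. For $a\ge1$ we write $W_a=[1/a,a]^m$. Throughout, $r_k=2^{-k}$.

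**Lemma 2.1** *Assume (H1).*

*(i) If $w\in W_a$, then $M/a\le M^w\le aM$. In particular, (C) is invariant under scaling.*

*(ii) If (C) fails, there is an infinite set $\mathcal K\subset\mathbb N$ such that, for every $\delta>0$, $\omega(\delta r_k)/r_k\to\infty$ along $\mathcal K$.*

*Proof.* (i) For $t>0$ we have $\Omega_{-at}\subset\Omega^w_{-t}$ and $\Omega^w_t\subset\Omega_{at}$. Hence $\omega^w(t)\le\omega(at)$ and $M^w\le aM$. Exchanging the two problems gives the other inequality.

(ii) Take $s_j\downarrow0$, $s_j\le1$, with $A_j=\omega(s_j)/s_j\to\infty$ and $A_j>0$. Put $t_j=s_j\sqrt{A_j}\le\sqrt{s_j}$, and choose $k_j$ with $t_j\le r_{k_j}<2t_j$. Then $k_j\to\infty$. Given $\delta>0$, we have $\delta r_{k_j}\ge s_j$ for large $j$, and so

$$\frac{\omega(\delta r_{k_j})}{r_{k_j}}\ge\frac{\omega(s_j)}{2t_j}=\frac{\sqrt{A_j}}2 .$$

Take $\mathcal K=\{k_j\}$. □

The next lemma relates (C) to conditions on derivatives. Its first two parts are known (compare [10]), and the third is the usual argument with parabolic arcs.

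**Lemma 2.2** *Assume (H1), and let the functions $f_i$ be $C^1$.*

*(i) If $\Omega_\epsilon$ is bounded for some $\epsilon>0$ and MFCQ holds at every optimal solution, then $(C^+)$ holds.*

*(ii) If MFCQ holds at one optimal solution, then $(C^-)$ holds.*

*(iii) Let the functions be $C^2$. Suppose that for one optimal solution $x^*$ there are vectors $d,z$ such that $\nabla f_j(x^*)^Td\le0$ for $j\in\{0\}\cup I(x^*)$, and*

$$\nabla f_i(x^*)^Tz+d^T\nabla^2f_i(x^*)d<0\quad\text{for all } i\in I(x^*)\text{ with }\nabla f_i(x^*)^Td=0 .$$

*Then $(C^-)$ holds.*

*Proof.* (i) Suppose that $(v(0)-v(t_j))/t_j\to\infty$ with $t_j\downarrow0$, and let $y^j$ minimize $f_0$ over $\Omega_{t_j}$. Along a subsequence, $y^j$ converges to an optimal solution $x^*$. Choose $h$ with $\nabla f_i(x^*)^Th<-1$ for $i\in I(x^*)$. For large $j$ the point $y^j+t_jh$ is feasible. Hence $v(0)\le v(t_j)+O(t_j)$, a contradiction.

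(ii) With $h$ chosen in the same way, $g(x^*+th)\le-t$ for small $t>0$, while $f_0(x^*+th)\le v(0)+O(t)$.

(iii) Let $x(s)=x^*+sd+s^2z/2$. Taylor's formula gives $c>0$ such that $g(x(s))\le-cs^2$ and $f_0(x(s))\le v(0)+O(s^2)$ for small $s>0$. Put $t=cs^2$. □

## 3 The algorithm

We state the algorithm of [11] with a tolerance $\eta$. The original method is the case $\eta=0$.

**Algorithm 3.1** *Data:* $\beta_0=r_0=1$, $\ \eta\in[0,\theta(0))$, $\ \epsilon>0$, $\ \tilde x\in\Omega$.

For $k=0,1,\dots$

- Find $x^k$ such that either
$$f_{\beta_k,r_k}(x^k)\le\inf f_{\beta_k,r_k}+\eta\beta_kr_k\tag{4}$$
or
$$x^k\notin\Omega_\epsilon\quad\text{and}\quad f_{\beta_k,r_k}(x^k)\le f_{\beta_k,r_k}(\tilde x).\tag{5}$$
- Set $r_{k+1}=r_k/2$.
- Set $\beta_{k+1}=\beta_k$ if $x^k\in\Omega$, and $\beta_{k+1}=2\beta_k$ otherwise.

A *run* is any sequence obtained in this way, and it is *exact* if $\eta=0$. Let $N_k$ be the number of infeasible points among $x^0,\dots,x^{k-1}$. Then

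$$\beta_k=2^{N_k},\qquad \beta_kr_k\le1 .$$

A feasible iterate always satisfies (4).

**The minimizations.** Alternative (5) is the unsuccessful step of [11]. It allows for subproblems without a minimizer.

Under (H1), runs exist for every $\eta>0$. If $f_{\beta_k,r_k}$ is bounded below, (4) can be met. If it is not, (5) can be met, because $f_{\beta_k,r_k}\ge v(\epsilon)>-\infty$ on $\Omega_\epsilon$.

Exact runs exist if the data are continuous and $f_0$ has bounded level sets on $\Omega_\epsilon$, as is the case in [11]. Indeed, the set where $f_{\beta_k,r_k}\le f_{\beta_k,r_k}(\tilde x)$ then either leaves $\Omega_\epsilon$ or is compact.

Our first lemma shows that a weight larger than a fixed multiple of $M(r_k)$ forces strict feasibility.

**Lemma 3.2** *Assume (H1). There are constants $C_0\ge1$ and $\bar\delta>0$, depending only on the problem, on $\theta$ and on the data of the algorithm, such that in every run*

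$$\beta_k>C_0M(r_k)\quad\Longrightarrow\quad g(x^k)<-\bar\delta r_k .$$

*Proof.* Choose $T\ge1$ so large that $\gamma:=\theta(0)-\eta-m\theta(-T)>0$, and set

$$\bar\delta=\frac{\gamma}{2\sigma},\qquad b_1=\frac2\sigma\big(b_0+|f_0(\tilde x)|+(m+1)\theta(0)\big),$$

$$C_0=\max\Big\{\frac{2b}\sigma,\ \frac{b_1}\epsilon,\ b_1,\ T,\ \frac{2T}\gamma,\ \frac1\sigma\Big\}.$$

Drop the index $k$, assume $\beta>C_0M(r)\ge C_0$, and put $t=g(x)$. Keeping only the largest term of the sum in (1) and using (2), we get

$$f_{\beta,r}(x)\ge f_0(x)+\beta r\theta(0)+\beta\sigma t.\tag{6}$$

Each of (4) and (5) implies $f_{\beta,r}(x)\le f_0(\tilde x)+(m+1)\theta(0)$, since $\beta r\le1$. If $t>0$, then (6) and (H1) give $(\beta\sigma-b)t\le\sigma b_1/2$. As $\beta\sigma\ge2b$, we obtain

$$\beta t\le b_1,\tag{7}$$

which is trivially true for $t\le0$ as well. In particular $t<\epsilon$, so $x$ satisfies (4).

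Suppose that $t\ge-\bar\delta r$, and let $s=\max\{Tr,t\}\ge r$. By (7) and $\beta r\le1$, we have $\beta s\le C_0$. If $\omega(s)=1$, this gives $\beta\le C_0\,\omega(s)/s\le C_0M(r)$, which is excluded. Therefore $v(-s)$ is finite and $\omega(s)=v(-s)-v(s)$.

Every $y\in\Omega_{-s}$ satisfies $f_{\beta,r}(y)\le f_0(y)+\beta rm\theta(-T)$. Hence (4) yields

$$f_{\beta,r}(x)\le v(-s)+\beta r\big(m\theta(-T)+\eta\big).$$

We also have $f_0(x)\ge v(s)$, because $t\le s$. Combining these two inequalities with (6),

$$\beta(\gamma r+\sigma t)\le\omega(s)\le sM(r).$$

If $s=Tr$, then $\gamma r+\sigma t\ge\gamma r/2=\gamma s/(2T)$. If $s=t$, then $\gamma r+\sigma t\ge\sigma s$. In both cases $\beta\le C_0M(r)$, a contradiction. □

The second lemma goes in the opposite direction. Its first assertion is a standard estimate; see for instance [12, Proposition 1]. For $a\ge1$ put

$$\kappa_a=m\theta(a)+\theta(0).$$

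**Lemma 3.3** *Assume (H1). Let $w\in W_a$ and $\beta,r>0$, and suppose that $f^w_{\beta,r}(x)\le\inf f^w_{\beta,r}+\theta(0)\beta r$. Then*

$$f_0(x)\le v(r)+\kappa_a\beta r .$$

*If in addition $g(x)\le-\delta r$ with $0<\delta\le1$, then $\omega(\delta r)\le\kappa_a\beta r$.*

*Proof.* For $y\in\Omega_r$ we have $f^w_{\beta,r}(y)\le f_0(y)+\beta rm\theta(a)$. Since $f_0\le f^w_{\beta,r}$, the first inequality follows. The second follows from the first, because $v(-\delta r)\le f_0(x)$ and $v(r)\le v(\delta r)$. □

We can now prove sufficiency.

**Theorem 3.4** *Assume (H1). Every run of Algorithm 3.1 satisfies*

$$N_k\le\log_2M(r_k)+\log_2(2C_0)\qquad\text{for all }k.\tag{8}$$

*If (C) holds, then at most $\log_2(2C_0\sup M)$ iterates are infeasible. For all large $k$, the weight $\beta_k$ then equals a constant $\bar\beta$, the point $x^k$ is feasible, and*

$$0\le f_0(x^k)-v(0)\le\kappa_1\bar\beta\,2^{-k}.$$

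*Proof.* We show by induction that $\beta_k\le2C_0M(r_k)$. This is clear for $k=0$. If $x^k$ is feasible, then $\beta_{k+1}=\beta_k$. If $x^k$ is infeasible, Lemma 3.2 gives $\beta_{k+1}=2\beta_k\le2C_0M(r_k)$. Since $M(r_k)\le M(r_{k+1})$, the induction is complete, and (8) follows.

Under (C) the function $M$ is bounded, and so is $N_k$. The last estimate follows from Lemma 3.3 and $v(r_k)\le v(0)$. □

**Remarks.** By Lemma 2.2(i) and (ii), Theorem 3.4 contains [11, Theorem 3.5]. More generally, for $C^1$ problems it suffices that the $\ell_1$ penalty be exact and that MFCQ hold at a single solution. For $C^2$ problems, MFCQ can be replaced there by the second-order condition of Lemma 2.2(iii).

The proofs of Lemmas 3.2 and 3.3 and of Theorem 3.4 use no structure of $\mathbb R^n$. They remain valid on any set, for instance one defined by equality constraints that are kept in the subproblems.

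A monotone function is differentiable almost everywhere. Hence, under (H1) alone, the problem with constraints $f_i\le\tau$ satisfies (C), and so has finite feasibility, for almost every $\tau>0$. This is the argument behind generic calmness in [6].

## 4 The differentiable case

In this section the functions $f_i$ are $C^1$ and (H1)–(H3) hold.

By Lemma 3.3, a bounded weight is incompatible with the failure of (C) if the iterates are feasible with a margin proportional to $r_k$. It remains to exclude iterates that are feasible with a much smaller margin, or with none. We show that these occur only for a small set of scalings.

After decreasing $\rho$, we may assume that

$$x\in S_\rho,\quad f_i(x)\ge-\rho\quad\Longrightarrow\quad\|\nabla f_i(x)\|\ge\rho\qquad(i=1,\dots,m).\tag{9}$$

Otherwise, letting $\rho\downarrow0$ and using compactness, we would find an optimal solution at which an active constraint has zero gradient.

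Let $U$ be a closed ball containing all points within distance 1 of $S_\rho$. Let $\Lambda\ge1$ bound $\|\nabla f_j\|$ on $U$ for $j=0,\dots,m$. Let $\mu$ be a common non-decreasing modulus of continuity for these gradients on $U$ and for $\theta'$ on $\mathbb R$, so that $\mu(s)\to0$ as $s\downarrow0$.

Fix $a\ge1$, and define

$$B(\beta,r,\delta)=\{w\in W_a\mid f^w_{\beta,r}\text{ has a global minimizer }x\text{ with }-\delta r\le g(x)\le0\}.$$

**Lemma 4.1** *Let $\delta_0=\min\{1,\rho\sigma/2\}$. There is a constant $D$, independent of $\beta$, $r$ and $\delta$, such that the Lebesgue measure of $B(\beta,r,\delta)$ is at most $D\mu(D\delta)$ whenever*

$$\beta\ge1,\qquad 0<r\le1,\qquad \kappa_a\beta r\le\rho,\qquad 0<\delta\le\delta_0 .$$

*Proof.* Let $B_i$ be the set of $w\in W_a$ for which $f^w_{\beta,r}$ has a feasible global minimizer $x$ with $f_i(x)\ge-\delta r$. Then $B(\beta,r,\delta)=\bigcup_iB_i$. By Lemma 3.3, such minimizers lie in $S_\rho$. Thus $B_i$ is the projection of a closed subset of $W_a\times S_\rho$, and it is compact.

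Put $G_w=f^w_{\beta,r}/\beta$, so that

$$\nabla G_w=\frac{\nabla f_0}{\beta}+\sum_{j=1}^mw_j\,\theta'\Big(\frac{w_jf_j}r\Big)\nabla f_j .$$

Let $x\in S_\rho$ and $\|y-x\|\le sr$ with $0<s\le1$. The arguments of $\theta'$ at $x$ and $y$ differ by at most $a\Lambda s$. Hence, for all $w\in W_a$,

$$\begin{aligned}\|\nabla G_w(y)-\nabla G_w(x)\|&\le\mu(s)+ma\big(\mu(s)+\Lambda\mu(a\Lambda s)\big)\\&\le\nu(s):=3ma\Lambda\,\mu(a\Lambda s).\end{aligned}\tag{10}$$

Suppose that $w$ and $w'=w+he_i$ both belong to $B_i$, where $h>0$ and $e_i$ is the $i$th unit vector. Let $x$ and $x'$ be corresponding minimizers. We shall bound $h$.

At both points $f_i/r\in[-\delta,0]$. Since $0\le\theta'\le1$, it follows that $-h\delta r\le G_{w'}-G_w\le0$ at both points. Therefore

$$G_{w'}(x)\le G_w(x)\le G_w(x')\le\min G_{w'}+h\delta r .\tag{11}$$

So $x$ almost minimizes $G_{w'}$, and this bounds the gradient $\xi=\nabla G_{w'}(x)$. Indeed, if $\xi\neq0$, then by (10) a step of length $sr$ in the direction $-\xi$ decreases $G_{w'}$ by at least $sr(\|\xi\|-\nu(s))$. Comparing with (11), we find

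$$\|\xi\|\le\nu(s)+\frac{h\delta}s\qquad(0<s\le1),\tag{12}$$

which also holds if $\xi=0$.

On the other hand, $\nabla G_w(x)=0$. With $u=f_i(x)/r\in[-\delta,0]$, this gives

$$\xi=\big[w_i'\,\theta'(w_i'u)-w_i\,\theta'(w_iu)\big]\nabla f_i(x).$$

Both values of $\theta'$ are within $\mu(a\delta)$ of $\sigma$, so the bracket is at least $h\sigma-2a\mu(a\delta)$. Since $\delta r\le\rho$, (9) applies, and

$$\|\xi\|\ge\rho\big(h\sigma-2a\mu(a\delta)\big).\tag{13}$$

Taking $s=2\delta/(\rho\sigma)\le1$ in (12) and using (13), we obtain

$$h\le\frac2{\rho\sigma}\Big[\nu\Big(\frac{2\delta}{\rho\sigma}\Big)+2a\rho\,\mu(a\delta)\Big].$$

Thus every line parallel to $e_i$ meets $B_i$ in a set whose diameter is at most this quantity. By Fubini's theorem, the measure of $B_i$ is at most $a^{m-1}$ times the same quantity. Summing over $i$ proves the lemma. □

The characterization of finite feasibility follows.

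**Theorem 4.2** *Let the functions $f_i$ be $C^1$, and assume (H1)–(H3).*

*(i) If (C) holds, then for every $w\in(0,\infty)^m$, every run on $(P_w)$ has only finitely many infeasible iterates.*

*(ii) If (C) fails, then for almost every $w\in(0,\infty)^m$, every exact run on $(P_w)$ has infinitely many infeasible iterates, and $\beta_k\to\infty$.*

*Proof.* Part (i) follows from Theorem 3.4 and Lemma 2.1(i).

For (ii), fix integers $a\ge1$ and $N,\bar k\ge0$. Let $E$ be the set of $w\in W_a$ such that $f^w_{2^N,r_k}$ has a feasible global minimizer for every $k\ge\bar k$. If an exact run on $(P_w)$ has only finitely many infeasible iterates, then $w$ belongs to one of these countably many sets. So it suffices to show that $E$ is null.

Let $0<\delta\le\delta_0$. By Lemma 2.1(ii), there is $k\ge\bar k$ with

$$\kappa_a2^Nr_k\le\rho\qquad\text{and}\qquad\omega(\delta r_k)>\kappa_a2^Nr_k .$$

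By Lemma 3.3, for $w\in W_a$ no global minimizer of $f^w_{2^N,r_k}$ satisfies $g\le-\delta r_k$. Hence $E\subset B(2^N,r_k,\delta)$. By Lemma 4.1, the outer measure of $E$ is at most $D\mu(D\delta)$. Let $\delta\downarrow0$. □

With a little more regularity, the bound (8) is attained up to a logarithmic term.

**Theorem 4.3** *Assume (H1)–(H3). Suppose that the functions $f_i$ have locally Hölder continuous gradients and that $\theta'$ is Hölder continuous. There is a constant $A$ with the following property. For almost every $w\in(0,\infty)^m$ and every exact run on $(P_w)$, there is a constant $C_1$ such that, for all $k$,*

$$\log_2M(2^{-k})-A\log_2(k+1)-C_1\ \le\ N_k\ \le\ \log_2M(2^{-k})+C_1 .$$

*Proof.* The upper bound follows from (8) and Lemma 2.1(i).

For the lower bound, we may take $\mu(s)=\mathrm{const}\cdot s^\lambda$ with some $\lambda\in(0,1]$. Put $A=3/\lambda$ and $\delta_k=\delta_0(k+1)^{-A}$, and fix an integer $a\ge1$. Let $E_k$ be the union of the sets $B(2^N,r_k,\delta_k)$ over the integers $0\le N\le k$ with $\kappa_a2^Nr_k\le\rho$.

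By Lemma 4.1, $E_k$ has measure $O((k+1)^{-2})$. By the Borel–Cantelli lemma, for almost every $w\in W_a$ there is $k_0$ such that $w\notin E_k$ for all $k\ge k_0$. Fix such a $w$ and an exact run on $(P_w)$.

Let $c=\min\{2^{-k_0},\rho/\kappa_a,1/\kappa_a\}$. We claim that

$$x^k\in\Omega\quad\Longrightarrow\quad\beta_kr_k\ge c\,\omega(\delta_kr_k).\tag{14}$$

If $k<k_0$ or $\kappa_a\beta_kr_k>\rho$, this holds because $\omega\le1$. In the remaining case, $w\notin E_k$ implies $g(x^k)<-\delta_kr_k$, and Lemma 3.3 gives (14).

The product $\beta_kr_k$ is halved after a feasible iterate and is unchanged after an infeasible one. The sequence $\omega(\delta_kr_k)$ is non-increasing, and $\beta_0r_0=1$. So (14) gives, by induction,

$$\beta_kr_k\ge\frac c2\,\omega(\delta_kr_k)\qquad\text{for all }k.\tag{15}$$

Now fix $k$ and $t\ge r_k$. If $t>\delta_k$, then $\omega(t)/t\le1/\delta_k$. Otherwise let $j$ be the largest index with $\delta_kr_j\ge t$. Then $j\le k$ and $r_j<2t/\delta_k$. Since $\delta_j\ge\delta_k$ and $\beta_j\le\beta_k$, (15) yields

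$$\omega(t)\le\omega(\delta_jr_j)\le\frac2c\,\beta_jr_j\le\frac{4\beta_k}{c\,\delta_k}\,t .$$

It follows that $M(r_k)\le4\beta_k/(c\,\delta_k)$. Taking logarithms proves the lower bound. □

**Corollary 4.4** *Let the functions $f_i$ be polynomials satisfying (H1)–(H3), and let $\theta'$ be Hölder continuous. If (C) fails, then $\omega(t)\sim ct^\alpha$ as $t\downarrow0$, for some $c>0$ and some rational $\alpha\in[0,1)$. For almost every $w$, every exact run on $(P_w)$ then satisfies*

$$N_k=(1-\alpha)k+O(\log k).$$

*Proof.* By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A semialgebraic function of $t>0$ either vanishes for small $t$ or is asymptotic to $ct^\alpha$ with $c\ne0$ and $\alpha$ rational; see [9]. Here $\alpha\ge0$ because $\omega\le1$. Since (C) fails, $\omega$ does not vanish near 0 and $\alpha<1$. Thus $\log_2M(2^{-k})=(1-\alpha)k+O(1)$, and Theorem 4.3 applies. □

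**An example.** For positive integers $p$ and $q$, consider

$$\text{minimize } x_1^{2p}\quad\text{subject to}\quad x_2-x_1^{2q}\le0,\quad -x_2-x_1^{2q}\le0,\quad x_1^2-1\le0 .$$

All the sets $\Omega_\epsilon$ are bounded, and the origin is the only solution. The active gradients there are $(0,1)$ and $(0,-1)$. So (H1)–(H3) hold, while MFCQ fails. For small $t>0$,

$$v(t)=0,\qquad v(-t)=t^{p/q}.$$

If $p\ge q$, Theorem 3.4 gives finite feasibility for every scaling.

If $p<q$ and $\theta'$ is Hölder continuous, then for almost every scaling the infeasible iterates of an exact run have limiting frequency $1-p/q$. This happens although the $\ell_1$ penalty is exact for every positive weight and the strictly feasible points are dense in $\Omega$.

The same example shows that minimization cannot be replaced by stationarity. The function $f^w_{\beta,r}$ is even in $x_1$, and its restriction to the axis $x_1=0$ is coercive. A minimizer of this restriction is therefore a stationary point of $f^w_{\beta,r}$. If $w_1\ne w_2$, it is not the origin, so it is infeasible for all $\beta$ and $r$, even when (C) holds.

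**The hypotheses of the converse.** Each of the following problems on $\mathbb R$ satisfies (H1) and (H2) and violates (C).

(a) *The null set cannot be removed.* Minimize $x^2$ subject to $x\le0$ and $-x\le0$. Hypothesis (H3) holds. If $w_1=w_2$, the penalty term is even and convex, so $0$ is the only minimizer of every $f^w_{\beta,r}$.

(b) *Hypothesis (H3) cannot be removed.* Minimize $x^2$ subject to $x^3\le0$. Here $v(-t)=t^{2/3}$. For every $w$ we have $f^w_{\beta,r}(x)>f^w_{\beta,r}(0)$ when $x>0$, so all minimizers are feasible.

(c) *Differentiability cannot be removed.* Minimize $|x|$ subject to $x\le0$ and $-x\le0$. Hypothesis (H3) holds. On the open set of scalings with $\sigma|w_1-w_2|<1$, the point $0$ is the only minimizer of $f^w_{1,r}$ for every $r$.

## 5 The non-smooth and convex cases

Theorem 3.4 already applies to non-smooth problems. By example (c), a converse for them cannot hold for almost every scaling. It does hold for a suitably chosen scaling, and it allows inexact minimization.

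**Theorem 5.1** *Assume (H1)–(H3), and fix $\eta\in[0,\theta(0))$. If (C) fails, there is $w\in(0,\infty)^m$ such that every run on $(P_w)$ with tolerance $\eta$ has infinitely many infeasible iterates.*

*Proof.* Suppose, on the contrary, that for each $w$ some run with tolerance $\eta$ has only finitely many infeasible iterates. Taking $w=(1,\dots,1)$ and applying Lemma 3.3 to the feasible iterates, we get

$$v(0)-v(r_k)=O(r_k).\tag{16}$$

Let $\mathcal K$ be as in Lemma 2.1(ii). Call $J\subset\{1,\dots,m\}$ *attainable* if there are an infinite set $\mathcal K'\subset\mathcal K$, constants $L>0$ and $c\in(0,1]$, and points $y^k\in\Omega$ for $k\in\mathcal K'$, such that

$$f_0(y^k)\le v(0)+Lr_k,\qquad f_j(y^k)\le-cr_k\quad(j\in J).$$

The empty set is attainable. The full set is not, for otherwise (16) would give $\omega(cr_k)=O(r_k)$ along $\mathcal K'$.

Fix an attainable set $J$ of largest cardinality $q<m$, together with $\mathcal K'$, $L$, $c$ and $(y^k)$. Maximality has the following consequence.

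$(*)$ *Let $u^k\in\Omega$ satisfy $f_0(u^k)\le v(0)+O(r_k)$ for large $k\in\mathcal K'$. Then, along a subsequence, at least $m-q$ of the ratios $f_j(u^k)/r_k$, $j=1,\dots,m$, tend to zero.*

To see this, pass to a subsequence along which all the ratios converge in $[-\infty,0]$. The indices with a negative limit form an attainable set, so there are at most $q$ of them.

Apply $(*)$ to $(y^k)$ and use (H2). After shrinking $\mathcal K'$, the points $y^k$ converge to an optimal solution $x^*$, and $f_j(x^*)=0$ for all $j\notin J$. Pick $i\notin J$. By (H3), there are a vector $d$ and a constant $\Lambda\ge1$ such that, for $y$ near $x^*$ and small $s>0$,

$$f_i(y+sd)\le f_i(y)-s,\qquad|f_j(y+sd)-f_j(y)|\le\Lambda s\quad(j=0,\dots,m).$$

Put $\lambda=c/(\Lambda+1)$, $J'=J\cup\{i\}$ and $z^k=y^k+\lambda r_kd$. For large $k\in\mathcal K'$,

$$f_0(z^k)\le v(0)+(L+c)r_k,$$

$$f_j(z^k)\le-\lambda r_k\quad(j\in J'),\qquad f_j(z^k)\le cr_k\quad(1\le j\le m,\ j\notin J').$$

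For a positive integer $p$, set $w_j=4^p$ for $j\in J'$ and $w_j=1$ otherwise. We evaluate the penalized function with the precision $r=r_{k-p}=2^pr_k$. For every $\beta\ge1$,

$$\frac{f^w_{\beta,r}(z^k)-v(0)}{\beta r}\le\Gamma_p:=\frac{L+c}{2^p}+(q+1)\,\theta(-2^p\lambda)+(m-q-1)\,\theta(2^{-p}c).\tag{17}$$

As $p\to\infty$, $\Gamma_p\to(m-q-1)\theta(0)$. Since $\eta<\theta(0)$, we can fix $p$, and hence $w$, so that

$$\Gamma_p+\eta<(m-q)\theta(0).$$

Take a run on $(P_w)$ with tolerance $\eta$ and finitely many infeasible iterates, and let $\bar\beta$ be its final weight. For large $k\in\mathcal K'$, the point $u^k=x^{k-p}$ is feasible, and Lemma 3.3 gives $f_0(u^k)\le v(0)+O(r_k)$. We now use $(*)$, together with $f_0(u^k)\ge v(0)$ and $\theta\ge0$. Along a subsequence,

$$\liminf\ \frac{f^w_{\bar\beta,r_{k-p}}(u^k)-v(0)}{\bar\beta\,r_{k-p}}\ge(m-q)\theta(0).$$

By (4) and (17), the same quotient is at most $\Gamma_p+\eta$. This is a contradiction. □

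For convex problems, (C) reduces to Slater's condition, which requires $g(x)<0$ for some $x$. For real-valued functions, the first part of the next theorem removes the assumption of a nonempty compact optimal set from [11, Theorem 4.4]. The second part is its converse.

**Theorem 5.2** *Let $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex, and let $v(0)$ be finite.*

*(i) If Slater's condition holds, then every run on every $(P_w)$ has only finitely many infeasible iterates.*

*(ii) Suppose that the optimal set is nonempty and compact, and that each of $f_1,\dots,f_m$ takes a negative value somewhere. If Slater's condition fails, then for each $\eta\in[0,\theta(0))$ there is $w$ such that every run on $(P_w)$ with tolerance $\eta$ has infinitely many infeasible iterates.*

*Proof.* The function $v$ is convex, and $f_0(x)\ge v(g(x)^+)$ for all $x$. Hence (H1) holds as soon as $v$ has an affine minorant.

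(i) Under Slater's condition, $0$ is an interior point of the domain of $v$. Since $v(0)$ is finite, $v$ is Lipschitz near $0$ and has a subgradient there. This gives (C) and (H1). Apply Theorem 3.4 and Lemma 2.1(i).

(ii) The optimal set is the level set at height $0$ of the convex function $\max\{f_0-v(0),g\}$. If one level set of a closed proper convex function is nonempty and bounded, then all its level sets are bounded [15, Corollary 8.7.1]. This gives (H2). It also shows that $v$ is finite on $[0,\infty)$, so $v$ has a subgradient at $1$, and (H1) holds.

Real-valued convex functions are locally Lipschitz, and their Clarke and ordinary directional derivatives coincide [7, Proposition 2.2.7]. If $f_i(x^*)=0$ and $f_i(z)<0$, then $f_i^\circ(x^*;z-x^*)\le f_i(z)<0$. This gives (H3).

Finally, $v(-t)=+\infty$ for all $t>0$, so (C) fails. Apply Theorem 5.1. □

## References

[1] Auslender, A. (2015): An exact penalty method for nonconvex problems covering, in particular, nonlinear programming, semidefinite programming, and second-order cone programming. SIAM Journal on Optimization **25**, 1732–1759.

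[2] Auslender, A., Cominetti, R., Haddou, M. (1997): Asymptotic analysis for penalty and barrier methods in convex and linear programming. Mathematics of Operations Research **22**, 43–62.

[3] Beier, R., Vöcking, B. (2006): Typical properties of winners and losers in discrete optimization. SIAM Journal on Computing **35**, 855–881.

[4] Birgin, E. G., Ferreira, O. P., Haeser, G., Maculan, N., Mallma Ramirez, L., Prudente, L. F. (2025): Smoothing $\ell_1$-exact penalty method for intrinsically constrained Riemannian optimization problems. Preprint, Optimization Online.

[5] Burke, J. V. (1991): Calmness and exact penalization. SIAM Journal on Control and Optimization **29**, 493–497.

[6] Clarke, F. H. (1976): A new approach to Lagrange multipliers. Mathematics of Operations Research **1**, 165–174.

[7] Clarke, F. H. (1983): Optimization and Nonsmooth Analysis. Wiley, New York.

[8] Dolgopolik, M. V. (2018): A unifying theory of exactness of linear penalty functions. arXiv:1802.00404.

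[9] van den Dries, L., Miller, C. (1996): Geometric categories and o-minimal structures. Duke Mathematical Journal **84**, 497–540.

[10] Gauvin, J., Dubeau, F. (1982): Differential properties of the marginal function in mathematical programming. Mathematical Programming Study **19**, 101–119.

[11] Gonzaga, C. C., Castillo, R. A. (2003): A nonlinear programming algorithm based on non-coercive penalty functions. Mathematical Programming **96**, 87–101.

[12] Li, M., Grigas, P., Atamtürk, A. (2023): On the softplus penalty for constrained convex optimization. arXiv:2305.12603.

[13] Liu, B., Wang, C., Zhao, W. (2012): On the convergence of a smooth penalty algorithm without computing global solutions. Journal of Applied Mathematics **2012**, Article ID 620949.

[14] Mulmuley, K., Vazirani, U. V., Vazirani, V. V. (1987): Matching is as easy as matrix inversion. Combinatorica **7**, 105–113.

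[15] Rockafellar, R. T. (1970): Convex Analysis. Princeton University Press, Princeton.

[16] Tatarenko, T., Nedić, A. (2018): A smooth inexact penalty reformulation of convex problems with linear constraints. arXiv:1808.07749.

[17] Wang, C., Zhao, W., Zhou, J., Lian, S. (2013): Global convergence and finite termination of a class of smooth penalty function algorithms. Optimization Methods and Software **28**, 1–25.

[18] Xavier, A. E. (1992): Hyperbolic Penalization. Ph.D. thesis, COPPE, Federal University of Rio de Janeiro (in Portuguese).

[19] Zangwill, W. I. (1967): Non-linear programming via penalty functions. Management Science **13**, 344–358.
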